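\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assum}{A\hspace{-2pt}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathsf E}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\dC}{\mathsf d_{\mathrm C}}
\newcommand{\dtv}{\mathsf d_{\mathrm{tv}}}
\newcommand{\ts}{\theta^\star}
\newcommand{\eps}{\varepsilon}
\newcommand{\rate}{\mathsf r_n}
\newcommand{\Fro}{\mathrm F}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{On the minimax rate of Gaussian approximation for entropy-regularized Q-functions with linear features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how closely any estimator of the solution of the projected soft Bellman equation can follow the Gaussian limit of averaged entropy-regularized Q-learning. The data are $n$ transitions of a uniformly geometrically ergodic Markov chain, the $d$ features are well conditioned, and the temperature $\lambda$ is below a constant. We prove that the minimax rate in convex distance is $\min\{1,d/(\lambda\sqrt n)\}$, up to logarithmic factors in the upper bound. The lower bound holds for every estimator, so no choice of step sizes, averaging weights or bias correction justifies the approximation with fewer than order $d^2/\lambda^2$ samples. Its proof shows that the curvature of the soft value function makes the limiting laws incompatible with a finite-sample convolution inequality. The rate is attained, even in total variation, by a randomized Newton correction of a batch estimator. Neither bound involves the numbers of states and actions.
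\end{abstract}

\section{Introduction}
Entropy regularization replaces the maximum in the Bellman equation by a smooth function with a temperature $\lambda>0$. The Polyak--Ruppert average $\bar\theta_n$ of Q-learning then satisfies a central limit theorem without any uniqueness condition on optimal actions \cite{li2023}. Rubtsov, Singh, Moulines, Naumov and Samsonov \cite{source} quantified this limit for $d$ linear features and Markov data. In convex distance they proved
\begin{equation}\label{eq:source}
\dC\big(\sqrt n(\bar\theta_n-\ts),\cN(0,\Sigma_\infty)\big)\le C_{\mathrm{pr}}\,\frac{d^{1/2}\log^2(dn)}{n^{1/4}} .
\end{equation}
Their aim was a guarantee governed by the number of features and not by the size of the state-action space.

The constant $C_{\mathrm{pr}}$ depends on $1/\lambda$ and on a stability constant $\kappa$, which is never larger than $1/d$. Thus \eqref{eq:source} leaves open the true cost of both the dimension and the temperature. It also concerns a single algorithm, whose bias might be reduced by other step sizes, other weights or an explicit correction. We ask what remains after all such changes.
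\begin{quote}\itshape
As a function of $n$, $d$ and $\lambda$, how small can the left-hand side of \eqref{eq:source} be if $\bar\theta_n$ is replaced by an arbitrary estimator?
\end{quote}
\textbf{Contribution.} We answer this question up to logarithms. Over a class $\mathfrak M$ of problems that satisfy the model assumptions of \cite{source} with $\kappa$ of the best possible order $1/d$, and for $\lambda$ below a constant,
\[
c\min\Big\{1,\frac{d}{\lambda\sqrt n}\Big\}\le
\inf_{\widehat\theta}\sup_{\mathfrak M}\dC\big(\sqrt n(\widehat\theta-\ts),\cN(0,\Sigma_\infty)\big)
\le C\,\frac{d\log^qn}{\lambda\sqrt n}.
\]
Here $c$, $C$ and $q$ do not depend on $n$, $d$, $\lambda$, or the numbers of states and actions. Apart from the temperature and logarithms, the optimal rate is the square of the factor displayed in \eqref{eq:source}. The sample size $d^2/\lambda^2$ is the threshold for Gaussian approximation by any method.

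\subsection{Related works}
For tabular Q-learning, \cite{rubtsov} obtained the rate $n^{-1/6}$ over rectangles. Liu \cite{liu} showed that $n^{-1/4}$ is the sharp Wasserstein rate of the asynchronous Polyak--Ruppert average with polynomial step sizes. Lower bounds for averaged stochastic gradient descent appear in \cite{sheshukova,belomestny}, for linear stochastic approximation in \cite{butyrin}, and for nonlinear stochastic approximation in \cite{zhangxie}. These lower bounds come from the bias or the covariance error of a prescribed recursion in fixed dimension. We know of no earlier lower bound for this problem that covers all estimators, or that identifies the dependence on $d$ or $\lambda$.

Our lower bound builds on H\'ajek's convolution theorem \cite{hajek} and its proof by Gaussian priors \cite[Chapter 8]{vdv}. Hirano and Porter \cite{hirano} showed that nondifferentiable functionals, such as a hard maximum, have no regular estimators. In fixed smooth models, second-order efficiency theory shows that efficient estimators share their $n^{-1/2}$ skewness term under regularity conditions \cite{pfanzagl}. We obtain a finite-sample obstruction of this kind, with no condition on the estimator, and show that it accumulates over coordinates. The condition $d^2\ll n$ is familiar for maximum likelihood \cite{portnoy}, but for smooth scalar functionals it can be removed by bias reduction \cite{kz}. For the joint law studied here it cannot.

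The upper bound uses the classical one-step correction with sample splitting \cite[Sections 5.7 and 25.8]{vdv}. Its probabilistic ingredient adapts to Markov chains the score expansion of Bonis \cite{bonis}, with a symmetrization of the kind used in \cite{bonis,fk}.

\paragraph{Notations.}
We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_\Fro$ for the Frobenius norm. The distances $\dC$ and $\dtv$ are the largest differences of probabilities over convex sets and over Borel sets, so $\dC\le\dtv$. The quadratic Wasserstein distance is $\mathsf W_2$. The letter $\zeta$ denotes a standard Gaussian vector independent of all other variables. Unless called absolute, constants $c,C>0$ may depend on the parameters $\gamma$ and $K$ below, and on nothing else.

\section{Main results}
\subsection{The soft Bellman equation with function approximation}
Fix a discount factor $\gamma\in(0,1)$ and a number $K\ge1$. A behavior policy $\pi_b$ generates transitions $z_t=(s_t,a_t,s_{t+1})$, $0\le t<n$, in a Markov decision process.
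\begin{assum}\label{a1}
The state and action spaces are finite, and the rewards $r(s,a)\in[0,1]$ are deterministic.
\end{assum}
\begin{assum}\label{a2}
The chain $(z_t)$ is stationary with marginal law $\mu$. For an integer $t_{\mathrm{mix}}\le K$, its kernel satisfies $\dtv(\bar{\mathrm P}^t(\cdot\mid z),\mu)\le4^{-\lfloor t/t_{\mathrm{mix}}\rfloor}$ for all $z$ and $t$.
\end{assum}
Given features $\phi(s,a)\in\R^d$, define
\[
V_\theta(s)=\lambda\log\sum_ae^{\phi(s,a)^\top\theta/\lambda},\qquad
\pi_\theta(a\mid s)=e^{(\phi(s,a)^\top\theta-V_\theta(s))/\lambda}.
\]
For $z=(s,a,s')$ let
\[
F(\theta,z)=\phi(s,a)\big(r(s,a)+\gamma V_\theta(s')-\phi(s,a)^\top\theta\big),\qquad \bar F(\theta)=\E_\mu F(\theta,z).
\]
The algorithm of \cite{source} is $\theta_{t+1}=\theta_t+\alpha_tF(\theta_t,z_t)$. Put $\Sigma_\phi^{\pi_b}=\E_\mu[\phi\phi^\top]$ and $\Sigma_\phi^\theta=\E_{s\sim\mu,\,a\sim\pi_\theta(\cdot\mid s)}[\phi\phi^\top]$.
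\begin{assum}\label{a3}
We have $\|\phi(s,a)\|\le1$ and $\Sigma_\phi^{\pi_b}\preceq(K/d)I$. For every $\theta$, $\Sigma_\phi^{\pi_b}-\gamma^2\Sigma_\phi^\theta\succeq\kappa I$ with $\kappa=1/(Kd)$.
\end{assum}
The last condition is the feature assumption of \cite{source}. Taking traces shows that it can only hold with $\kappa\le1/d$, so A\ref{a3} describes the best-conditioned problems of that paper. Let
\[
G(\theta)=-\nabla\bar F(\theta)=\E_\mu\big[\phi(s,a)(\phi(s,a)-\gamma\nabla V_\theta(s'))^\top\big].
\]
Since $\nabla V_\theta(s')$ is the mean of $\phi(s',\cdot)$ under $\pi_\theta$, the inequalities of Young and Jensen give
\begin{equation}\label{eq:monotone}
G(\theta)+G(\theta)^\top\succeq\Sigma_\phi^{\pi_b}-\gamma^2\Sigma_\phi^\theta\succeq\kappa I.
\end{equation}
Hence the projected soft Bellman equation $\bar F(\theta)=0$ has a unique solution $\ts$. For a function $f$ of the chain, write $\Sigma_f=\sum_{l\in\mathbb Z}\Cov(f(z_0),f(z_l))$. The covariance in \eqref{eq:source} is
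\[
\Sigma_\infty=G^{-1}\Sigma_\eps G^{-\top},\qquad G=G(\ts),\qquad\eps(z)=F(\ts,z).
\]
Our last assumption fixes the scales of the solution and of the noise.
\begin{assum}\label{a4}
We have $\|\ts\|\le K\sqrt d$, $\Sigma_\eps\succeq I/(Kd)$, and $|r(s,a)+\gamma V_{\ts}(s')-\phi(s,a)^\top\ts|\le K$ for all $(s,a,s')$.
\end{assum}
Let $\mathfrak M=\mathfrak M(d,\lambda)$ be the class of problems satisfying A\ref{a1}--A\ref{a4}, with any numbers of states and actions. An \emph{estimator} is a possibly randomized function of the observed transitions and rewards. It may use $\phi$, $\gamma$ and $\lambda$. Define
\[
\mathcal R(n,d,\lambda)=\inf_{\widehat\theta}\ \sup_{\mathfrak M(d,\lambda)}\dC\big(\sqrt n(\widehat\theta-\ts),\cN(0,\Sigma_\infty)\big).
\]

\subsection{A lower bound for all estimators}
\begin{theorem}\label{thm:lower}
There are $K_0,C_0,\lambda_0,c>0$, depending only on $\gamma$, such that for $K\ge K_0$, $d\ge2$, $n\ge C_0d$ and $0<\lambda\le\lambda_0$,
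\[
\mathcal R(n,d,\lambda)\ge c\min\Big\{1,\frac d{\lambda\sqrt n}\Big\}.
\]
Moreover, $\mathcal R(n,d,\lambda)\to1$ if $d$, $n/d$, $1/\lambda$ and $d/(\lambda\sqrt n)$ all tend to infinity. Both statements hold already for problems with two actions, $3d+1$ states and known rewards.
\end{theorem}
We use a Gaussian prior on the transition probabilities. A suitable residual of any estimator is then nearly a standard Gaussian vector plus an independent shift. An estimator with the exact limiting law would instead have a skewed residual. We detect the difference with a log-concave test function whose Gaussian mean cannot be increased by a shift. The three lemmas below are proved in Appendix~\ref{app:lower}.

\paragraph{The hard family.}
Let $\lambda\le1/2$ and $p\in[-1/2,1/2]^d$, and fix $\rho>0$ with $\rho^2\le(1-\gamma^2)/2$. The process $\mathcal M_p$ has a hub $o$, reward states $(j,\sigma)$ and choice states $\mathsf c_j$, where $1\le j\le d$ and $\sigma=\pm1$. The actions are $0$ and $1$, and $\pi_b$ always plays $0$. Under either action,
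\[
\mathrm P(o\mid o)=\frac12,\qquad\mathrm P((j,\sigma)\mid o)=\frac{1+\sigma p_j}{4d},\qquad
\mathrm P(\mathsf c_j\mid(j,\sigma))=\mathrm P(o\mid\mathsf c_j)=1.
\]
With $e_j$ the coordinate vectors, the features and rewards are
\[
\begin{array}{llll}
j\text{ odd:}&\phi((j,\sigma),a)=\sigma e_j,&r((j,\sigma),a)=\frac12-\gamma\lambda\log2,&\\[3pt]
j\text{ even:}&\phi((j,\sigma),a)=e_j,&r((j,\sigma),a)=\frac{1+\sigma}2,&\phi(\mathsf c_j,1)=\rho e_{j-1}.
\end{array}
\]
All other features and rewards are zero.

\begin{lemma}\label{lem:family}
If $K\ge K_0(\gamma)$, then $\mathcal M_p\in\mathfrak M$. Its solution is $\ts=\Theta(p)$, where
\[
\Theta_j(p)=\frac{p_j}2\quad(j\text{ odd}),\qquad
\Theta_j(p)=\frac{1+p_j}2+\gamma\lambda\log\big(1+e^{\rho p_{j-1}/(2\lambda)}\big)\quad(j\text{ even}),
\]
and $\Sigma_\infty=4d\,\nabla\Theta(p)\diag(1-p_j^2)\nabla\Theta(p)^\top$.
\end{lemma}

\paragraph{A convolution inequality.}
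Let $m=n/(4d)\ge1$ and $1\le k\le d/2$. Draw $u\sim\cN(0,I_{2k})$ and generate the data from $\mathcal M_p$ with
\[
p_j=\tfrac12\tanh(2u_j/\sqrt m)\quad(j\le2k),\qquad p_j=0\quad(j>2k).
\]
We regard $\R^{2k}$ as $k$ planes, the $i$-th of which has coordinates $2i-1$ and $2i$. Let $O$ rotate every plane by $2\pi/3$. Call $g:\R^{2k}\to[0,1]$ \emph{admissible} if it is log-concave and $g\circ O=g$.

\begin{lemma}\label{lem:conv}
For every admissible $g$ and every possibly randomized statistic $\mathsf T\in\R^{2k}$,
\[
\E g\big((\mathsf T-2u)/\sqrt2\big)\le\E g(\zeta)+C\sqrt{k/m},
\]
where $C$ is absolute.
\end{lemma}

\paragraph{Skewness of the limiting laws.}
Put
\[
\beta=\frac{\gamma\rho}2,\qquad\Lambda=\frac{4\lambda\sqrt m}\rho,\qquad\delta=\frac\beta{1+\Lambda},\qquad h(x)=\beta\Lambda\log\cosh(x/\Lambda).
\]
Define an affine map $T:\R^d\to\R^{2k}$, which does not depend on $p$, by its planar components
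\[
T_i\theta=2\sqrt m\,\big(\theta_{2i-1},\ \theta_{2i}-\tfrac12-\gamma\lambda\log2-\beta\theta_{2i-1}\big).
\]
With $\tilde u_j=\sqrt m\,p_j$, Lemma~\ref{lem:family} gives $T_i\ts=(\tilde u_{2i-1},\tilde u_{2i}+h(\tilde u_{2i-1}))$.

Let $Z\sim\cN(0,I_d)$ be independent of $u$, and put $\tilde Z_j=(1-p_j^2)^{1/2}Z_j$. Given $u$, the vector $\theta^\circ=\Theta(p)+m^{-1/2}\nabla\Theta(p)\tilde Z$ has exactly the target law $\cN(\ts,\Sigma_\infty/n)$. Its residual $R=(T\theta^\circ-2u)/\sqrt2$ has i.i.d.\ planar components, the first being
\begin{equation}\label{eq:R}
R_1=\frac1{\sqrt2}\Big(\tilde u_1+\tilde Z_1-2u_1,\ \ \tilde u_2+\tilde Z_2-2u_2+h(\tilde u_1)+h'(\tilde u_1)\tilde Z_1\Big).
\end{equation}
We compare $R$ with the standard Gaussian vector $U=((Z_j-u_j)/\sqrt2)_{j\le2k}$, whose planar components are denoted by $U_i$. For $w\in\R^2$ let
\[
\psi(w)=e^{\langle v_0,w\rangle}+e^{\langle v_+,w\rangle}+e^{\langle v_-,w\rangle}-3\sqrt e,\qquad
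v_0=(0,-1),\quad v_\pm=\big(\pm\tfrac{\sqrt3}2,\tfrac12\big).
\]
This function is convex and invariant under rotation by $2\pi/3$, and $\E\psi(U_1)=0$.

\begin{lemma}\label{lem:skew}
There are absolute constants $c_1\in(0,1)$ and $C_1$ such that, if $\beta\le c_1$ and $1/m\le c_1\delta$, then
\[
\E\psi(R_1)\le-c_1\delta,\qquad\E\big(\psi(R_1)-\psi(U_1)\big)^2\le C_1\delta^2.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $\rho=\rho(\gamma)$ so that also $\beta\le c_1$. The quantity
\begin{equation}\label{eq:large}
\delta\sqrt m=\beta\big/\big(m^{-1/2}+4\lambda/\rho\big)
\end{equation}
is as large as we wish when $C_0$ is large and $\lambda_0$ is small. In particular, Lemma~\ref{lem:skew} applies.

Suppose that an estimator $\widehat\theta$ has error at most $\eta$ in convex distance on every $\mathcal M_p$. For admissible $g$ and fixed $u$, the function $\theta\mapsto g((T\theta-2u)/\sqrt2)$ takes values in $[0,1]$ and has convex superlevel sets. Its conditional means at $\widehat\theta$ and $\theta^\circ$ therefore differ by at most $\eta$. Averaging over $u$ and using Lemma~\ref{lem:conv} with $\mathsf T=T\widehat\theta$ yields
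\begin{equation}\label{eq:master}
\eta\ge\E g(R)-\E g(U)-C\sqrt{k/m}.
\end{equation}

Take $k=\min\{\lfloor d/2\rfloor,\lfloor\delta^{-2}\rfloor\}$. Let $\Psi$ be the standard normal distribution function, let $\tau>0$, and put
\[
g(w)=\Psi\Big(-\frac\tau{\sqrt k}\sum_{i=1}^k\psi(w_i)\Big).
\]
This function is admissible because $\log\Psi$ is increasing and concave. Set
\[
S=\frac1{\sqrt k}\sum_i\psi(U_i),\qquad D=\frac1{\sqrt k}\sum_i\big(\psi(R_i)-\psi(U_i)\big).
\]
Then $\E S^2\le C$, and Lemma~\ref{lem:skew} gives $\E D\le-c_1\sqrt k\delta$ and $\E D^2\le C_1k\delta^2\le C_1$. Since $|\Psi''|\le1$,
\[
\E g(R)-\E g(U)\ge-\tau\Psi'(0)\E D-\tau^2\E\big[|D|(|S|+|D|)\big]\ge\big(c_1\Psi'(0)\tau-C\tau^2\big)\sqrt k\,\delta.
\]
Choose a small absolute $\tau$. By \eqref{eq:large}, the last term of \eqref{eq:master} can be absorbed, so $\eta\ge c\sqrt k\delta\ge\frac c2\min\{1,\sqrt d\delta\}$. The first claim follows because
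\begin{equation}\label{eq:size}
\sqrt d\,\delta=\frac{\beta\sqrt d}{1+(2\lambda/\rho)\sqrt{n/d}}\ge c\min\Big\{\sqrt d,\frac d{\lambda\sqrt n}\Big\}.
\end{equation}

For the second claim, fix $M\ge1$ and take $k=\lfloor M\delta^{-2}\rfloor$. By \eqref{eq:size}, eventually $k\le d/2$. Let $g$ be the indicator of the convex set $\{\sum_i\psi(w_i)\le-c_1k\delta/2\}$, which is admissible. Chebyshev's inequality gives $\E g(U)\le C/M$ and $\E g(R)\ge1-C/M$. Also $k/m\to0$ by \eqref{eq:large}. Thus \eqref{eq:master} gives $\liminf\mathcal R\ge1-2C/M$, and $M$ is arbitrary.
\end{proof}

\paragraph{Discussion.}
Theorem~\ref{thm:lower} covers averaged Q-learning with any step sizes and weights, extrapolated and debiased versions of it, and model-based methods. Taking $n\asymp d^2/\lambda^2$ shows that, on $\mathfrak M$, the constant in \eqref{eq:source} is at least of order $\lambda^{-1/2}$ up to logarithms, whichever estimator is used. Each plane contributes only $\delta\le C\sqrt d/(\lambda\sqrt n)$. The second factor $\sqrt d$ arises because one convex test combines all the planes. The theorem concerns the covariance $\Sigma_\infty$ of \eqref{eq:source}, and makes no claim about approximations with a deliberately inflated covariance.

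\subsection{An estimator that attains the bound}\label{sec:upper}
In this subsection and in Appendices~\ref{app:pilot} and~\ref{app:clt}, we multiply $\phi$ by $\sqrt d$ and divide $\theta$ by $\sqrt d$. This changes neither the value functions nor the distances under study. The assumptions and \eqref{eq:monotone} now give
\begin{equation}\label{eq:scaled}
\|\phi\|\le\sqrt d,\quad\|\ts\|\le K,\quad\gamma^2\Sigma_\phi^\theta\preceq\Sigma_\phi^{\pi_b}\preceq KI,\quad
G(\theta)+G(\theta)^\top\succeq I/K,\quad\Sigma_\eps\succeq I/K.
\end{equation}
In particular, $\|G\|\le2K$, $\|G^{-1}\|\le2K$ and $\Sigma_\infty\succeq cI$.

Let $\ell=\lceil\log^2n\rceil$ and $N=\lfloor(n-\ell)/2\rfloor$. Let $\widehat F_1(\theta)$ and $\widehat F_2(\theta)$ be the averages of $F(\theta,z_t)$ over the first and the last $N$ transitions. The estimator has two steps.
\begin{enumerate}
\item Find a root $\tilde\theta$ of $\widehat F_1$ in the ball $\{\|\theta\|\le n\}$, and put $\widehat G=-\nabla\widehat F_1(\tilde\theta)$.
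\item Return
\begin{equation}\label{eq:estimator}
\widehat\theta=\tilde\theta+\tfrac12\widehat G^{-1}\big(\widehat F_2(\tilde\theta)+d^{1/4}N^{-3/4}\zeta\big).
\end{equation}
\end{enumerate}
If the root is not unique or a step is undefined, return $0$.

\begin{theorem}\label{thm:upper}
Assume A\ref{a1}--A\ref{a4}. There is an absolute constant $q$ such that, for all $d\ge1$, $n\ge3$ and $0<\lambda\le1$, the estimator \eqref{eq:estimator} satisfies
\[
\dtv\big(\sqrt n(\widehat\theta-\ts),\cN(0,\Sigma_\infty)\big)\le C\,\frac{d\log^qn}{\lambda\sqrt n}.
\]
\end{theorem}

Write $\rate=d/(\lambda\sqrt n)$. The letter $L$ denotes a factor $C\log^qn$, with $q$ absolute, that may change from line to line. We may assume that $n$ is large and that $L\rate\le1$ for each of the finitely many such factors below, since otherwise the theorem is trivial. A quantity is \emph{negligible} if it is $O(n^{-M})$ for every $M$, uniformly over the problems considered. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability.

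The proof uses two results, established in Appendices~\ref{app:pilot} and~\ref{app:clt}. Call a function $f$ of $z$, with values in $\R^d$, \emph{regular} if
\[
\E_\mu f=0,\qquad\|f\|\le C\sqrt d,\qquad\E_\mu[ff^\top]\preceq CI,\qquad\Sigma_f\succeq cI.
\]
The function $\eps$ is regular by A\ref{a4} and \eqref{eq:scaled}. The autocovariances of a regular function have norm at most $C$, and by A\ref{a2} their sum beyond lag $\ell$ is negligible. Hence $\|\Sigma_f\|\le L$.

\begin{lemma}\label{lem:pilot}
W.o.p.\ the root $\tilde\theta$ exists and is unique, $\|\widehat G^{-1}\|\le C$, and $f=F(\tilde\theta,\cdot)-\bar F(\tilde\theta)$ is regular. Moreover, w.o.p., with $\Delta=\tilde\theta-\ts$,
\begin{gather}
\big\|\Delta-G^{-1}\widehat F_1(\ts)\big\|+\big\|\Delta+\widehat G^{-1}\bar F(\tilde\theta)\big\|\le L\rate/\sqrt n,\label{eq:pilot1}\\
\|\widehat G-G\|_\Fro+\|\Sigma_f-\Sigma_\eps\|_\Fro\le L\rate.\label{eq:pilot2}
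\end{gather}
Here $\Sigma_f$ is computed with $\tilde\theta$ held fixed.
\end{lemma}

\begin{proposition}\label{prop:clt}
Let $f$ be regular and $W_f=N^{-1/2}\sum_{t<N}f(z_t)$. Then
\[
\dtv\big(W_f+(d/N)^{1/4}\zeta,\cN(0,\Sigma_f)\big)+\mathsf W_2\big(W_f,\cN(0,\Sigma_f)\big)\le Ld/\sqrt n.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We use the standard consequence of Pinsker's inequality that
\begin{equation}\label{eq:gauss}
\dtv\big(\cN(b',\Sigma'),\cN(b,\Sigma)\big)\le C\big(\|b'-b\|+\|\Sigma'-\Sigma\|_\Fro\big)\qquad\text{if }\Sigma\succeq cI.
\end{equation}
The two samples are at least $\ell$ steps apart. By A\ref{a2}, at a negligible cost in total variation we may treat them as independent stationary trajectories. With $f$ as in Lemma~\ref{lem:pilot} and $W_f$ formed from the second sample,
\[
2\sqrt N(\widehat\theta-\ts)=\sqrt N\Delta+\sqrt N\big(\Delta+\widehat G^{-1}\bar F(\tilde\theta)\big)+\widehat G^{-1}\big(W_f+(d/N)^{1/4}\zeta\big).
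\]
Condition on a first sample for which Lemma~\ref{lem:pilot} holds, and let $X=\sqrt NG^{-1}\widehat F_1(\ts)$. By \eqref{eq:pilot1}, the sum of the first two terms is within $L\rate$ of $X$. By Proposition~\ref{prop:clt}, \eqref{eq:pilot2} and \eqref{eq:gauss}, the conditional law of the whole expression is within $L\rate$ of $\cN(X,\Sigma_\infty)$ in total variation.

Next apply the Wasserstein bound of Proposition~\ref{prop:clt} to $\eps$. It couples $X$ with $X'\sim\cN(0,\Sigma_\infty)$ so that $\E\|X-X'\|\le L\rate$. By \eqref{eq:gauss}, replacing the conditional mean $X$ by $X'$ costs at most $L\rate$. Therefore
\[
\dtv\big(2\sqrt N(\widehat\theta-\ts),\cN(0,2\Sigma_\infty)\big)\le L\rate.
\]
Finally, $n/(2N)=1+O(\ell/n)$, so the change of normalization costs at most $L\sqrt d/n$.
\end{proof}

\paragraph{Discussion.}
The Newton step has weight $1/2$ so that both samples contribute equally and no efficiency is lost. The second sample also smooths the error of the first, which then needs to be controlled only in Wasserstein distance. This avoids the isoperimetric factor $d^{1/4}$ that multiplies the remainder in \cite{source}. Some randomization is necessary for a total variation bound because the data are discrete.

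The number of actions does not enter, even logarithmically. Once $\rate$ is small, the error of the preliminary action values is below $\lambda$ at every state-action pair. The estimated and true softmax policies then agree up to a constant factor.

\section{Conclusion}
For well-conditioned features and small temperatures, the optimal rate of Gaussian approximation for the projected soft Bellman equation is $d/(\lambda\sqrt n)$ up to logarithms. The obstruction comes from the curvature of the soft value function and applies to every estimator. We have not determined whether the logarithms are needed, or whether a deterministic one-pass algorithm with $O(d)$ memory attains the same dependence on all three parameters.

\begin{thebibliography}{99}\small
\bibitem{belomestny} D. Belomestny, A. Naumov, S. Samsonov. Lower bounds on inference complexity for Polyak--Ruppert averaged stochastic gradient descent. arXiv:2611.01155, 2026.
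\bibitem{bonis} T. Bonis. Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. \emph{Probab. Theory Related Fields} 178, 2020.
\bibitem{butyrin} B. Butyrin, E. Moulines, A. Naumov, S. Samsonov. Sharp Gaussian approximation for Polyak--Ruppert averaged linear stochastic approximation. arXiv:2611.15442, 2026.
\bibitem{fk} X. Fang, Y. Koike. From $p$-Wasserstein bounds to moderate deviations. \emph{Electron. J. Probab.} 28, 2023.
\bibitem{gross} L. Gross. Logarithmic Sobolev inequalities. \emph{Amer. J. Math.} 97, 1975.
\bibitem{hajek} J. H\'ajek. A characterization of limiting distributions of regular estimates. \emph{Z. Wahrsch. Verw. Gebiete} 14, 1970.
\bibitem{hirano} K. Hirano, J. Porter. Impossibility results for nondifferentiable functionals. \emph{Econometrica} 80, 2012.
\bibitem{kz} V. Koltchinskii, M. Zhilova. Estimation of smooth functionals in normal models: bias reduction and asymptotic efficiency. \emph{Ann. Statist.} 49, 2021.
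\bibitem{li2023} X. Li, W. Yang, J. Liang, Z. Zhang, M. I. Jordan. A statistical analysis of Polyak--Ruppert averaged Q-learning. \emph{AISTATS}, 2023.
\bibitem{liu} X. Liu. Sharp Gaussian approximation for Q-learning. arXiv:2611.19850, 2026.
\bibitem{ov} F. Otto, C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.} 173, 2000.
\bibitem{pfanzagl} J. Pfanzagl. \emph{Asymptotic Expansions for General Statistical Models}. Springer, 1985.
\bibitem{portnoy} S. Portnoy. Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Ann. Statist.} 16, 1988.
\bibitem{prekopa} A. Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 1973.
\bibitem{rubtsov} A. Rubtsov, S. Samsonov, V. Ulyanov, A. Naumov. Gaussian approximation for asynchronous Q-learning. arXiv:2604.07323, 2026.
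\bibitem{source} A. Rubtsov, R. Singh, E. Moulines, A. Naumov, S. Samsonov. On Gaussian approximation for entropy-regularized Q-learning with function approximation. arXiv:2605.17678, 2026.
\bibitem{sheshukova} M. Sheshukova, S. Samsonov, D. Belomestny, E. Moulines, Q.-M. Shao, Z.-S. Zhang, A. Naumov. Gaussian approximation and multiplier bootstrap for stochastic gradient descent. arXiv:2502.06719, 2025.
\bibitem{tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem{vdv} A. W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem{zhangxie} Y. Zhang, Q. Xie. Gaussian approximation in Wasserstein-$p$: Markovian martingale differences and stochastic approximation. arXiv:2609.09480, 2026.
\end{thebibliography}

\appendix
\section{Proofs for the lower bound}\label{app:lower}
In this appendix the constants $c,C$ are absolute.

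\begin{proof}[Proof of Lemma~\ref{lem:family}]
The rewards lie in $[0,1]$. From every state, the chain is at the hub after two steps with probability at least $1/4$. This Doeblin condition gives A\ref{a2} with an absolute mixing time. With $\nu=1/(4d)$, the stationary probabilities of $o$, $(j,\sigma)$ and $\mathsf c_j$ are $1/2$, $\nu(1+\sigma p_j)/2$ and $\nu$. Hence $\Sigma_\phi^{\pi_b}=\nu I$ and $\Sigma_\phi^\theta\preceq\nu(1+\rho^2)I$. Since $1-\gamma^2(1+\rho^2)\ge(1-\gamma^2)/2$, A\ref{a3} holds for large $K$.

Under $\pi_b$, the function $F(\theta,z)$ vanishes unless $s=(j,\sigma)$. In that case it equals
\[
e_j\Big(\frac\sigma2-\theta_j\Big)\quad(j\text{ odd}),\qquad
e_j\Big(\frac{1+\sigma}2+\gamma\lambda\log\big(1+e^{\rho\theta_{j-1}/\lambda}\big)-\theta_j\Big)\quad(j\text{ even}).
\]
This gives $\ts=\Theta(p)$, and $\eps(z)=e_j(\sigma-p_j)/2$ at reward states. Given the path with its signs $\sigma$ erased, the signs are independent with means $p_j$. The noise is therefore uncorrelated in time, and $\Sigma_\eps=(\nu/4)\diag(1-p_j^2)$. As $|\ts_j|\le2$, A\ref{a4} follows. Finally, the derivative of $\bar F$ in $p$ is $(\nu/2)I$. Implicit differentiation gives $\nabla\Theta=(\nu/2)G^{-1}$, and the formula for $\Sigma_\infty$ follows.
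\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conv}]
Let $N_j^\pm$ count the visits of $s_0,\dots,s_n$ to $(j,\pm1)$. Put $N_j=N_j^++N_j^-$ and $X_j=(N_j^+-N_j^-)/\sqrt m$. The likelihood, including the initial state, is proportional to $\prod_j(1+p_j)^{N_j^+}(1-p_j)^{N_j^-}$. So the posterior law of $u$ is a product.

Fix $j\le2k$. Since $\sqrt m\,\mathrm dp_j/\mathrm du_j=1-4p_j^2$, the logarithmic derivative of the posterior density of $u_j$, minus that of $\cN(X_j/2,1/2)$, equals
\begin{equation}\label{eq:score}
\Big(u_j-\frac{N_jp_j}{\sqrt m}\Big)-\frac{3p_j^2}{1-p_j^2}\Big(X_j-\frac{N_jp_j}{\sqrt m}\Big).
\end{equation}
We bound its second moment under the joint law of $u$ and the data.

The count $N_j$ is independent of $u$ and has mean $(n+1)/(4d)$. It is a binomial thinning, with probability $1/d$, of the total number of visits to reward states. That total has variance at most $Cn$ by mixing. Hence $\E(N_j/m-1)^2\le C/m$. Also,
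\begin{equation}\label{eq:tanh}
1\le u_j/\tilde u_j\le1+4u_j^2/m,\qquad p_j^2\le u_j^2/m.
\end{equation}
The first bracket in \eqref{eq:score} equals $(u_j-\tilde u_j)+\tilde u_j(1-N_j/m)$, so its second moment is at most $C/m$. Given $u$ and $N_j$, the last bracket has second moment at most $N_j/m$. Thus \eqref{eq:score} has second moment at most $C/m$.

The Gaussian logarithmic Sobolev inequality \cite{gross} bounds relative entropy with respect to $\cN(a,1/2)$ by one quarter of the relative Fisher information. Summing over $j$, the expected relative entropy of the posterior with respect to $\cN(X/2,I_{2k}/2)$ is at most $Ck/m$. By Pinsker's inequality, we may replace $u$ by $X/2-\zeta/\sqrt2$ at a cost $C\sqrt{k/m}$. Therefore
\[
\E g\big((\mathsf T-2u)/\sqrt2\big)\le\E\bar g\big((\mathsf T-X)/\sqrt2\big)+C\sqrt{k/m},\qquad\bar g(b)=\E g(b+\zeta).
\]
Convolutions of log-concave functions are log-concave \cite{prekopa}, and $\bar g\circ O=\bar g$. Since $b+Ob+O^2b=0$, we conclude that
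\[
\bar g(0)\ge\big(\bar g(b)\bar g(Ob)\bar g(O^2b)\big)^{1/3}=\bar g(b)\qquad\text{for all }b.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:skew}]
We have $h'(x)=\beta\tanh(x/\Lambda)$. Hence
\[
|h'(x)|\le\beta\min\{1,|x|/\Lambda\}\le\delta(1+|x|),\qquad|xh''(x)|\le\beta\le1.
\]
By the last bound and \eqref{eq:tanh}, $|h'(\tilde u_1)-h'(u_1)|\le\log(u_1/\tilde u_1)\le4u_1^2/m$.

Let $\Xi=1+|u_1|+|u_2|+|Z_1|+|Z_2|$ and $Q=h(u_1)+h'(u_1)Z_1$. From \eqref{eq:R} and \eqref{eq:tanh},
\[
\big\|R_1-U_1-(0,Q/\sqrt2)\big\|\le C\Xi^3/m,\qquad|Q|\le C\delta\Xi^2,\qquad\|R_1\|+\|U_1\|\le C\Xi.
\]
The first two derivatives of $\psi$ at $w$ have norm at most $3e^{\|w\|}$, and $\Xi$ has Gaussian tails. Taylor's formula therefore gives the second claim, and also
\begin{equation}\label{eq:taylor}
\E\psi(R_1)\le\frac1{\sqrt2}\E[Q\,\partial_2\psi(U_1)]+C(\delta^2+1/m).
\end{equation}

For a unit vector $v$, the density $e^{\langle v,U_1\rangle-1/2}$ shifts the mean of $(Z_1,Z_2)$ to $v/\sqrt2$ and that of $(u_1,u_2)$ to $-v/\sqrt2$. Let $H(x)=\E h(x+\zeta)$, an even function, and let $a=\sqrt{3/8}$. The mean of $Q$ under the shifted law is $H(0)$ for $v=v_0$, and $H(a)-aH'(a)$ for $v=v_\pm$. Hence
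\[
\E[Q\,\partial_2\psi(U_1)]=\sqrt e\,\big(H(a)-aH'(a)-H(0)\big)=-\sqrt e\int_0^axH''(x)\,\mathrm dx.
\]
Since $h''\ge0$, for $0\le x\le1$ we have $H''(x)\ge c\int_0^1h''=c\beta\tanh(1/\Lambda)\ge c\delta$. The right-hand side of \eqref{eq:taylor} is thus at most $-c\delta+2Cc_1\delta$. This is at most $-c_1\delta$ when $c_1$ is small.
\end{proof}

\section{Proof of Lemma~\ref{lem:pilot}}\label{app:pilot}
Let $\widehat\mu$ be the empirical measure of the first sample, and put
\[
\widehat G(\theta)=-\nabla\widehat F_1(\theta),\qquad
\Gamma(s)=\sum_a\pi_{\ts}(a\mid s)\phi(s,a)\phi(s,a)^\top,\qquad
\Delta_1=G^{-1}\widehat F_1(\ts).
\]
Note that $\operatorname{tr}\Gamma(s)\le d$. Define a seminorm by
\[
\|x\|_\star^4=\int\big(x^\top\Gamma(s')x\big)^2\,\mathrm d(\mu+\widehat\mu)(s,a,s').
\]
We repeatedly use the following form of the Cauchy--Schwarz inequality:
\begin{equation}\label{eq:cs}
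\|\E[XY^\top]\|_\Fro\le\|\E[XX^\top]\|^{1/2}\big(\E\|Y\|^2\big)^{1/2}.
\end{equation}

\paragraph{Concentration.}
We claim that w.o.p.
\begin{gather}
\|\widehat F_1(\ts)\|+\|\widehat G(\ts)-G\|+\|\Delta_1\|_\star\le L\sqrt{d/n},\label{eq:c1}\\
\E_{\widehat\mu}[\phi\phi^\top+\Gamma(s')]\preceq CI,\qquad
\sup_{\|\theta\|\le n}\|\widehat G(\theta)-G(\theta)\|\le Ld/\sqrt n.\label{eq:c2}
\end{gather}
By A\ref{a2}, observations at times at least $\ell$ apart are within negligible total variation of an i.i.d.\ sample. We split the times into residue classes modulo $\ell$, and prove the bounds, including union bounds, for each i.i.d.\ sample.

We use the matrix Bernstein inequality \cite[Theorem 1.6]{tropp} in the following form. Let $X$ be a centered random matrix with at most $d$ rows and columns. Suppose that $\|X\|\le B$, and that $\E XX^\top$ and $\E X^\top X$ have norm at most $v$. Then, with probability at least $1-2de^{-x}$, the mean of $n'$ independent copies has norm at most $C(\sqrt{vx/n'}+Bx/n')$.

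By \eqref{eq:scaled}, we may take $B,v\le Cd$ for the centered versions of $\eps$, $\phi\phi^\top$, $\Gamma(s')$ and $\nabla F(\theta,z)$. The choice $x=\log^2n$ gives all the claims except the supremum and the bound on $\|\Delta_1\|_\star$. For the supremum, take $x=d\log^2n$ and an $n^{-3}$-net of the ball with at most $(3n^4)^d$ points. This suffices because $\nabla F(\cdot,z)$ is Lipschitz with constant $d^{3/2}/\lambda\le n$.

For a fixed state $s$, the vector $\Gamma(s)^{1/2}G^{-1}\eps(z)$ also has $B,v\le Cd$. Hence
\begin{equation}\label{eq:fixed}
\Delta_1^\top\Gamma(s)\Delta_1\le Ld/n\quad\text{w.o.p.},
\end{equation}
with a failure probability bounded independently of $s$. The left-hand side is always at most $Cd^2$. By Fubini's theorem and Markov's inequality, the $\mu$-part of $\|\Delta_1\|_\star^4$ is at most $L(d/n)^2$ w.o.p.

For the $\widehat\mu$-part we need \eqref{eq:fixed} with $s=s_{t+1}$, for each $t<N$. The times $j$ with $|j-t|<\ell$ contribute at most $C\ell d/n\le L\sqrt{d/n}$ to $\|\Gamma(s)^{1/2}\Delta_1\|$. In each residue class, the remaining observations together with $z_t$ are negligibly close to i.i.d. So the same argument applies conditionally on $z_t$. This proves \eqref{eq:c1} and \eqref{eq:c2}, and we work on this event from now on.

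\paragraph{Existence of the root.}
By \eqref{eq:scaled} and \eqref{eq:c2}, $x^\top\widehat G(\theta)x\ge\|x\|^2/(4K)$ on the ball. Thus $\widehat F_1$ has at most one root there, and $\|\widehat G(\theta)^{-1}\|\le4K$. Also,
\[
\langle\widehat F_1(\theta),\theta-\ts\rangle\le\|\widehat F_1(\ts)\|\,\|\theta-\ts\|-\|\theta-\ts\|^2/(4K).
\]
The field points inward on a sphere of radius $L\sqrt{d/n}$ around $\ts$. Brouwer's theorem gives a root with $\|\Delta\|\le L\sqrt{d/n}$.

\paragraph{Curvature.}
For $\theta$ on the segment from $\ts$ to $\tilde\theta$, and every $(s,a)$, we have $|\phi(s,a)^\top(\theta-\ts)|/\lambda\le L\rate\le1$. Hence $\pi_\theta\le e^2\pi_{\ts}$ and
\[
0\preceq\nabla^2V_\theta(s)=\lambda^{-1}\Cov_{\pi_\theta}\big(\phi(s,\cdot)\big)\preceq e^2\lambda^{-1}\Gamma(s).
\]
With $w(s)=\Delta^\top\Gamma(s)\Delta$, integration along the segment gives, at every state,
\begin{gather}
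|V_{\tilde\theta}-V_{\ts}-\nabla V_{\ts}^\top\Delta|+|(\nabla V_{\tilde\theta}-\nabla V_{\ts})^\top\Delta|\le Cw/\lambda,\label{eq:v1}\\
\|\nabla V_{\tilde\theta}-\nabla V_{\ts}\|\le C\sqrt{dw}/\lambda,\qquad|V_{\tilde\theta}-V_{\ts}|\le C\sqrt w.\label{eq:v2}
\end{gather}
Combining \eqref{eq:v1} with \eqref{eq:cs}, \eqref{eq:c2} and $\widehat F_1(\tilde\theta)=0$, we obtain
\begin{equation}\label{eq:rem}
\|\widehat F_1(\ts)-\widehat G(\ts)\Delta\|+\|\bar F(\tilde\theta)+G\Delta\|+\|(\widehat G-\widehat G(\ts))\Delta\|\le C\|\Delta\|_\star^2/\lambda.
\end{equation}

\paragraph{Proof of \eqref{eq:pilot1}.}
Let $\Delta_2=\Delta-\Delta_1$, so that $\|\Delta_2\|\le L\sqrt{d/n}$. By \eqref{eq:scaled}, \eqref{eq:c2} and $\|\Gamma(s)\|\le d$, we have $\|x\|_\star^2\le C\sqrt d\|x\|^2$. Therefore
\[
\|\Delta\|_\star^2\le Ld/n+C\sqrt d\,\|\Delta_2\|^2.
\]
Now $G\Delta_2=(G-\widehat G(\ts))\Delta+(\widehat G(\ts)\Delta-\widehat F_1(\ts))$. So \eqref{eq:c1} and \eqref{eq:rem} give
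\[
\|\Delta_2\|\le\frac{Ld}{\lambda n}+\frac{C\sqrt d}\lambda\|\Delta_2\|^2\le\frac{Ld}{\lambda n}+L\rate\|\Delta_2\|.
\]
Absorbing the last term yields $\|\Delta_2\|\le L\rate/\sqrt n$, and then $\|\Delta\|_\star^2\le Ld/n$. The other half of \eqref{eq:pilot1} follows from \eqref{eq:c1}, \eqref{eq:rem} and
\[
\widehat G\Delta+\bar F(\tilde\theta)=(\widehat G-\widehat G(\ts))\Delta+(\widehat G(\ts)-G)\Delta+(\bar F(\tilde\theta)+G\Delta).
\]

\paragraph{Proof of \eqref{eq:pilot2}.}
By \eqref{eq:c1}, $\|\widehat G(\ts)-G\|_\Fro\le Ld/\sqrt n$. By \eqref{eq:cs} and \eqref{eq:v2},
\[
\|\widehat G-\widehat G(\ts)\|_\Fro\le C\sqrt d\,\|\Delta\|/\lambda\le L\rate.
\]
The temporal-difference errors at $\tilde\theta$ and $\ts$ differ by at most $2\sqrt d\|\Delta\|\le1$ uniformly. Hence $\|f\|\le C\sqrt d$ and $\E_\mu[ff^\top]\preceq CI$. By \eqref{eq:v2}, they differ by at most $C\|\Delta\|$ in $L^2(\mu)$, so $(\E_\mu\|f-\eps\|^2)^{1/2}\le Ld/\sqrt n$.

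By \eqref{eq:cs}, the autocovariances of $f$ and $\eps$ at each lag differ by at most $Ld/\sqrt n$ in Frobenius norm. The lags beyond $\ell$ contribute a negligible amount. Thus $\|\Sigma_f-\Sigma_\eps\|_\Fro\le Ld/\sqrt n\le L\rate$. In particular $\Sigma_f\succeq cI$, so $f$ is regular.\qed

\section{Proof of Proposition~\ref{prop:clt}}\label{app:clt}
\paragraph{Reduction to local dependence.}
We generate the chain from independent inputs $\xi_0=z_0,\xi_1,\xi_2,\dots$. For $i\ge1$, the input $\xi_i$ contains a point with law $\mu$ and, for every $z$, a path of $t_{\mathrm{mix}}$ steps of the chain started at $z$. By A\ref{a2} and maximal coupling, each path can be made to end at that point with probability at least $3/4$. The chain uses $\xi_i$ for its $i$-th block of steps. Two chains that use the same input merge with probability at least $1/2$, and stay together while their inputs agree.

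Let $f_t$ be the conditional mean of $f(z_t)$ given the $\ell$ most recent inputs. Resampling all older inputs shows that $\E\|f_t-f(z_t)\|^2\le Cd2^{-\ell}$. Replacing $W_f$ by $W=N^{-1/2}\sum_{t<N}f_t$ thus changes both distances negligibly. For total variation, this uses the added Gaussian noise.

The covariance $\Sigma$ of $W$ satisfies $\|\Sigma-\Sigma_f\|\le L/n$, by the bounds on the autocovariances of $f$. So $cI\preceq\Sigma\preceq LI$. Put $Y=\Sigma^{-1/2}W$.

\paragraph{Exchangeable pairs.}
Extend $\xi$ by constants to all integer indices, and let $\xi'$ be an independent copy. For an interval $B$ of indices, let $Y^B$ be obtained by using $\xi'$ on $B$, and put $D_B=Y^B-Y$. We use the intervals of length $\ell+1$ with sign $\sigma_B=1$, and those of length $\ell$ with sign $\sigma_B=-1$. At most $Cn$ of them have $D_B\ne0$. We claim that
\begin{equation}\label{eq:regression}
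\sum_B\sigma_B\E[D_B\mid\xi]=-Y.
\end{equation}
Consider a term $Y_A$ of the Hoeffding decomposition of $Y$. Its index set $A$ is nonempty and has diameter $a<\ell$. Its contribution to $\E[D_B\mid\xi]$ is $-Y_A$ if $B$ meets $A$, and zero otherwise. Exactly $\ell+1+a$ of the longer intervals and $\ell+a$ of the shorter ones meet $A$. This proves \eqref{eq:regression}.

Let $M=\frac12\sum_B\sigma_BD_BD_B^\top$. Exchangeability of $(Y,Y^B)$ gives $\E[D_BD_B^\top]=-2\E[D_BY^\top]$, so $\E M=I$ by \eqref{eq:regression}.

Each $D_B$ involves at most $C\ell$ summands. Hence $\|D_B\|\le b$ for some $b=L\sqrt{d/n}$, and $\E[D_BD_B^\top]\preceq(L/n)I$. Also, $D_B$ is independent of $D_{B'}$ for all but $C\ell$ intervals $B'$. Separating dependent and independent pairs, we get
\begin{equation}\label{eq:pairs}
\E\|M-I\|_\Fro^2\le Lnb^4\le\frac{Ld^2}n,\qquad
\sum_{B,B'}\E\langle D_B,D_{B'}\rangle^2\le Lnb^4+Ld\le Ld.
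\end{equation}

\paragraph{A bound on the score.}
For $t>0$, let $Y_t=Y+\sqrt t\,\zeta$ and
\[
J(t)=\E\big\|\E[Y-\zeta/\sqrt t\mid Y_t]\big\|^2.
\]
The law $\nu_t$ of $Y_t/\sqrt{1+t}$ is the Ornstein--Uhlenbeck evolution of the law of $Y$ at time $\frac12\log(1+t)$. Its Fisher information relative to $\cN(0,I)$ is $J(t)/(1+t)$. Along this evolution, relative entropy is the integral of the Fisher information, and $\mathsf W_2$ is at most the integral of its square root \cite{ov}. In our parametrization,
\begin{equation}\label{eq:flow}
\mathrm{KL}(\nu_t\,\|\,\cN(0,I))=\int_t^\infty\frac{J(x)\,\mathrm dx}{2(1+x)^2},\qquad
\mathsf W_2(\nu_t,\cN(0,I))\le\int_t^\infty\frac{\sqrt{J(x)}\,\mathrm dx}{2(1+x)^{3/2}}.
\end{equation}

For $a\in\R^d$, define Hermite polynomials in $\zeta$ by $e^{x\langle a,\zeta\rangle-x^2\|a\|^2/2}=\sum_jx^j\mathcal H_j(a)/j!$. They satisfy
\[
\E[\mathcal H_j(a)\mathcal H_l(a')]=\mathbf 1\{j=l\}\,j!\,\langle a,a'\rangle^j.
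\]
For bounded measurable $g$, the function $\bar g(y)=\E g(y+\sqrt t\zeta)$ is entire. Its directional derivatives are $\partial_a^j\bar g(y)=\E[g(y+\sqrt t\zeta)\mathcal H_j(a/\sqrt t)]$. Set
\[
\chi_B=\Big(\frac12-\frac18\partial_{D_B}^2\Big)\bar g(Y)+\Big(\frac12-\frac18\partial_{D_B}^2\Big)\bar g(Y^B).
\]
Exchanging $Y$ and $Y^B$ preserves $\chi_B$ and changes the sign of $D_B$. Hence $\E[D_B\chi_B]=0$. Taylor's formula gives $\chi_B=\sum_j\omega_j\partial_{D_B}^j\bar g(Y)/j!$, where
\[
\sum_j\frac{\omega_jx^j}{j!}=\Big(\frac12-\frac{x^2}8\Big)(1+e^x).
\]
In particular $\omega_0=1$, $\omega_1=1/2$, $\omega_2=0$, and $|\omega_j|\le j^2$ for $j\ge3$. All these series converge in $L^2$ because $D_B$ is bounded.

Sum the identities $\E[D_B\chi_B]=0$ with signs $\sigma_B$, and use \eqref{eq:regression}. Since $g$ is arbitrary,
\[
\E\Big[Y-\frac\zeta{\sqrt t}\Bigm|Y_t\Big]
=\E\Big[\frac{(M-I)\zeta}{\sqrt t}+\sum_{j\ge3}\frac{\omega_j}{j!}\sum_B\sigma_BD_B\mathcal H_j(D_B/\sqrt t)\Bigm|Y_t\Big].
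\]
Jensen's inequality and orthogonality give
\[
J(t)\le\frac{\E\|M-I\|_\Fro^2}t+\sum_{j\ge3}\frac{j^4}{j!\,t^j}\sum_{B,B'}\E|\langle D_B,D_{B'}\rangle|^{j+1}.
\]
We have $|\langle D_B,D_{B'}\rangle|^{j+1}\le b^{2(j-1)}\langle D_B,D_{B'}\rangle^2$. Thus \eqref{eq:pairs} implies
\begin{equation}\label{eq:J}
J(t)\le L\Big(\frac{d^2}{nt}+\frac{d^3}{n^2t^3}\Big)\qquad\text{for }t\ge b^2.
\end{equation}

\paragraph{The two distances.}
The natural coupling gives $\mathsf W_2(Y,\nu_{b^2})\le2b\sqrt d$. By \eqref{eq:flow} and \eqref{eq:J},
\[
\mathsf W_2(Y,\cN(0,I))\le2b\sqrt d+\frac{Ld}{\sqrt n}+\frac{Ld^{3/2}}{nb}\le\frac{Ld}{\sqrt n}.
\]
Multiplying by $\Sigma^{1/2}$ and using $\|\Sigma^{1/2}-\Sigma_f^{1/2}\|_\Fro\le L\sqrt d/n$ proves the Wasserstein bound.

For total variation, let $t_0=\sqrt{d/N}$ and $t_1=t_0/\|\Sigma\|$. Our standing assumption $L\rate\le1$ ensures $t_1\ge b^2$. By \eqref{eq:flow} and \eqref{eq:J},
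\[
\mathrm{KL}(\nu_{t_1}\,\|\,\cN(0,I))\le L\Big(\frac{d^2}n+\frac{d^3}{n^2t_1^2}\Big)\le\frac{Ld^2}n.
\]
Pinsker's inequality places $\Sigma^{1/2}Y_{t_1}$ within $Ld/\sqrt n$ of $\cN(0,(1+t_1)\Sigma)$. Convolving both laws with $\cN(0,t_0I-t_1\Sigma)$ gives
\[
\dtv\big(W+\sqrt{t_0}\,\zeta,\cN(0,\Sigma+t_0I)\big)\le Ld/\sqrt n.
\]
Finally, $\|\Sigma+t_0I-\Sigma_f\|_\Fro\le Ld/\sqrt n$, so \eqref{eq:gauss} completes the proof.\qed

\end{document}
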